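\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Approximating the Gromov-Wasserstein problem for planar point clouds
within a constant factor in time $n^{1+\delta}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gromov-Wasserstein problem with squared Euclidean distances for two clouds of $n$ points in fixed dimension. Global methods reduce it to a sequence of optimal transport problems. On nearly symmetric data the sequence is long, because every near symmetry is examined separately. We show that this can be avoided at the price of a constant factor. For every $\delta>0$, a randomized algorithm finds a matching within a factor $O(1/\delta)$ of the global optimum from about $n^\delta$ transport problems. If one of the clouds is planar, it runs in time $n^{1+\delta+o(1)}$, up to a polynomial in the bit length of the coordinates. In dimension $\ell\ge3$ the exponent is $\ell/2+\delta+o(1)$. The error is purely relative, and nothing is assumed about the geometry of the clouds. The same bound holds in the plane for every $p$-Wasserstein distance under isometries, $1\le p<\infty$. The main step is to turn the dual solution of one transport problem into a cut that applies to all candidate rotations and can be evaluated on each of them in polylogarithmic time.
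\end{abstract}

\section{Introduction}

The Gromov-Wasserstein discrepancy \cite{memoli,peyre} compares two shapes through their internal distances, so it needs neither a common frame nor known correspondences. The price is a nonconvex problem. Local methods can be made to run in linear time \cite{scetbon}, but they give no bound on the error. The most difficult inputs are nearly symmetric objects, such as viral capsids. These admit many alignments that look equally good at a coarse scale and differ greatly at a fine one. Their discrepancy is also tiny compared with their size, so a useful guarantee has to be relative.

Ryner, Kronqvist and Karlsson \cite{rkk} took such objects as their motivation for a global method. They project the problem to a space of fixed dimension and generate cutting planes there, one per optimal transport problem. They prove convergence, and they observe that data with rotational freedom is the more expensive kind. Soubrier et al.\ \cite{soubrier} proved a polynomial bound for a related method with additive error.

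Relative guarantees have a longer history for the Wasserstein distance under rigid motions. For the earth mover's distance in the plane, Klein and Veltkamp \cite{klein} obtain a factor $4$ from $O(n^2)$ transport problems, and approximation schemes are given in \cite{cabello,ding}. For the quadratic cost in the plane, Bhattacharjee, Campbell and Shome \cite{rubix} find the exact optimum from $O(n^2)$ transport problems. All of these take more than quadratic time. By contrast, whether the distance is exactly zero can be decided in time $O(n\log n)$ in dimension at most four \cite{manacher,kimrote}. Fast tests for approximate congruence exist \cite{indykvenkat}, but their running time is polynomial in the spread of the points. To our knowledge, no published algorithm achieves a constant factor in subquadratic time for any of these transport distances, even in the plane.

This paper gives such an algorithm, with an exponent arbitrarily close to one. Its contributions are the following.
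\begin{itemize}
\item The Gromov-Wasserstein problem between a planar cloud and a cloud in any fixed dimension is approximated within $O(1/\delta)$ in time $n^{1+\delta+o(1)}$. For two clouds in space the time is $n^{3/2+\delta+o(1)}$ (Theorem~\ref{thm:gw}). Both are less than the size of a distance matrix.
\item In every fixed dimension, about $n^\delta$ transport problems suffice, and polylogarithmically many give a factor $O(\log n)$. The relaxation of \cite{rkk} can need $n$ constraints before its lower bound is even positive (Proposition~\ref{prop:polygon}).
\item The planar result also holds for all $p$-Wasserstein distances under isometries, including the earth mover's distance (Theorem~\ref{thm:wp}).
\item The running time rests on a geometric bound: at every scale, $n$ points in $\mR^\ell$ have $O(n^{\ell/2})$ essentially different approximate symmetries (Proposition~\ref{prop:count}).
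\end{itemize}

Section~\ref{sec:problem} states the problem. Section~\ref{sec:alignment} turns it into an alignment problem and counts approximate symmetries. Section~\ref{sec:algorithm} contains the algorithm and its analysis, and Section~\ref{sec:results} derives the running times.

\section{The Gromov-Wasserstein problem and symmetric data}\label{sec:problem}

Let $X=(x_1,\dots,x_n)\in\mR^{\ell_x\times n}$ and $Y=(y_1,\dots,y_n)\in\mR^{\ell_y\times n}$ with $\ell_x\le\ell_y$. For a permutation $\pi$, put
\[
\GW(\pi)^2=\frac1{n^2}\sum_{i,j}\big(\|x_i-x_j\|^2-\|y_{\pi(i)}-y_{\pi(j)}\|^2\big)^2,
\]
and let $\GW(X,Y)=\min_\pi\GW(\pi)$. Allowing doubly stochastic couplings does not change the minimum \cite[Proposition~2]{rkk}.

We center both clouds and pad them with zeros so that they lie in $\mR^\ell$, where $\ell=\max(\ell_y,2)$. Write $Y_\pi=(y_{\pi(1)},\dots,y_{\pi(n)})$ and $\mu_i=\|x_i\|^2-\|y_{\pi(i)}\|^2$. When the square is expanded, the mixed terms vanish by centering, and
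\begin{equation}\label{eq:expand}
\GW(\pi)^2=\frac2n\sum_i\mu_i^2+2\Big(\frac1n\sum_i\mu_i\Big)^2
+\frac4{n^2}\|X^TX-Y_\pi^TY_\pi\|_F^2 .
\end{equation}
This equals
\begin{equation}\label{eq:lowrank}
c_0-4w-8\|W\|_F^2,\qquad
w=\frac1n\sum_i\|x_i\|^2\|y_{\pi(i)}\|^2,\quad W=\frac1nXY_\pi^T,
\end{equation}
with $c_0$ independent of $\pi$. The lower bounds of \cite{rkk} come from minimizing \eqref{eq:lowrank} over a polyhedron that contains all attainable pairs $(w,W)$. On symmetric data no choice of cutting planes makes this fast.

\begin{prop}\label{prop:polygon}
Let $X$ be a regular $n$-gon on the unit circle, $n\ge3$, and let $Y=tX$ with $t=1+1/n$. Then $\GW(X,Y)>0$. If a polyhedron contains all attainable $(w,W)$ and \eqref{eq:lowrank} is positive on it, then it is defined by at least $n$ inequalities.
\end{prop}

\begin{proof}
Every $\pi$ has $\mu_i=1-t^2\ne0$ and $w=t^2$. Consider the plane of pairs $(t^2,\frac\rho2R_\vartheta)$, where $R_\vartheta$ is the rotation by $\vartheta$, with polar coordinates $(\rho,\vartheta)$. On it, \eqref{eq:lowrank} equals $4(\rho_0^2-\rho^2)$ with $\rho_0^2=t^2+\frac32(t^2-1)^2$. The cyclic shifts give $n$ equally spaced points with $\rho=t$. The polyhedron meets the plane in a polygon that contains these points and lies in the disc $\rho<\rho_0$.

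For each of the $n$ points, some vertex of the polygon has component at least $t$ in its direction. The tangent of the angle between the two is at most $\sqrt{3/2}\,(t-1/t)\le\sqrt6/n<\tan(\pi/n)$. These $n$ vertices are therefore distinct.
\end{proof}

Throughout, the dimensions and an exponent $p\in[1,\infty)$ are fixed, and constants $C$ may depend on them. Running times count arithmetic operations on real numbers. Powers, rounding to an integer, and singular value decompositions of $\ell\times\ell$ matrices count as one operation each.

\section{The Gromov-Wasserstein problem and alignment}\label{sec:alignment}

The \emph{cost} of a matching $\pi$ between clouds $A=(a_i)$ and $B=(b_i)$ is
\[
\Big(\frac1n\sum_i\|a_i-b_{\pi(i)}\|^p\Big)^{1/p}.
\]
The Wasserstein distance $\cW(A,B)$ is the least cost. In the next two propositions $p=2$. They use the inequality of Araki and Yamagami \cite{araki}: for matrices of equal size, with $|P|=(P^TP)^{1/2}$,
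\begin{equation}\label{eq:ay}
\big\||P|-|Q|\big\|_F\le\sqrt2\,\|P-Q\|_F .
\end{equation}

Comparisons between Gromov-Wasserstein and alignment distances, with constants that depend on the covariances, appear in \cite{zhanggoldfeld}. A rescaling removes this dependence. With $\Sigma_x=XX^T/n$, define
\[
\hat x_i=\big(2\Sigma_x^{1/2}x_i,\ \sqrt2\,\|x_i\|^2\big)\in\mR^{\ell+1},
\]
and define $\hat y_i$ likewise. The group $O(\ell)$ acts on the first $\ell$ coordinates.

\begin{prop}\label{prop:lift}
Let $D(\pi)$ be the minimum over $g\in O(\ell)$ of the cost of $\pi$ as a matching between $g\hat X$ and $\hat Y$. Then $D(\pi)\le\GW(\pi)\le\sqrt2\,D(\pi)$.
\end{prop}

\begin{proof}
Put $P=\Sigma_x^{1/2}X/\sqrt n$, $Q=\Sigma_y^{1/2}Y_\pi/\sqrt n$ and $\rho=\min_g\|gP-Q\|_F$. Then $D(\pi)^2=4\rho^2+\frac2n\sum\mu_i^2$. Since $|P|=X^TX/n$ and $|Q|=Y_\pi^TY_\pi/n$, the last term of \eqref{eq:expand} is $4\||P|-|Q|\|_F^2$.

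In terms of the nuclear norm, $\rho^2=\|P\|_F^2+\|Q\|_F^2-2\|PQ^T\|_*$. By polar decomposition, $\|PQ^T\|_*=\||P|\,|Q|\|_*\ge\tr(|P|\,|Q|)$. Together with \eqref{eq:ay}, applied to $gP$ and $Q$, this gives $\rho\le\||P|-|Q|\|_F\le\sqrt2\rho$. Finally, the second term of \eqref{eq:expand} lies between zero and the first.
\end{proof}

From here until Section~\ref{sec:results}, $X$ and $Y$ are arbitrary clouds in $\mR^\ell$ or $\mR^{\ell+1}$ that are to be aligned. A \emph{block group} is a product $G=\prod_aO(m_a)$ acting on disjoint blocks of the first $\ell$ coordinates, where $X$ does not vanish identically on any block. Let $x^{(a)}$ be the part of $x$ in block $a$, and put
\[
\sigma_a=\ell\Big(\frac1n\sum_i\|x_i^{(a)}\|^p\Big)^{1/p},\qquad
\omega_i=\sum_a\frac{\|x_i^{(a)}\|}{\sigma_a}.
\]
The metric $d(g,h)=\max_a\sigma_a\|g_a-h_a\|_{\rm op}$ on $G$ is invariant under left and right multiplication, and
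\begin{equation}\label{eq:move}
\|gx_i-hx_i\|\le d(g,h)\,\omega_i,\qquad \frac1n\sum_i\omega_i^p\le1 .
\end{equation}
In particular $\cW(gX,hX)\le d(g,h)$.

For $p=2$ we choose the blocks as follows. Rotate each cloud so that the second moment matrix of its first $\ell$ coordinates is diagonal with decreasing entries. Call these matrices $S_x^2$ and $S_y^2$, with $S_x=\diag(s_1,\dots,s_\ell)$. Divide the indices with $s_i>0$ into consecutive blocks, ending a block at $i$ whenever $s_{i+1}\le s_i/2$. We call the result the \emph{spectral block group}.

\begin{prop}\label{prop:blocks}
For $p=2$ and the spectral block group $G$,
\[
\min_{g\in G}\cW(gX,Y)\le C\min_{g\in O(\ell)}\cW(gX,Y).
\]
\end{prop}

\begin{proof}
Let $g$ and $\pi$ attain the minimum $\rho$ on the right. Let $P$ and $Q$ be the first $\ell$ rows of $X/\sqrt n$ and $Y_\pi/\sqrt n$, so that $\|gP-Q\|_F\le\rho$. Applying \eqref{eq:ay} to the transposes gives $\|gS_xg^T-S_y\|_F\le\sqrt2\rho$. Mirsky's inequality for singular values gives $\|S_x-S_y\|_F\le\rho$. Hence $\|gS_x-S_xg\|_F\le3\rho$. If $j$ lies in a block and $i$ does not lie in that block, then $|s_i-s_j|\ge s_j/2$, so $|g_{ij}|s_j\le6\rho$.

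Split the columns of $g$ in block $a$ into the diagonal part $g_a$ and the remainder $E_a$. Then $\|E_a\|_{\rm op}\le C\rho/\min_{j\in a}s_j$. Since $g_a^Tg_a=I-E_a^TE_a$, an orthogonal polar factor $h_a$ of $g_a$ satisfies $\|h_a-g_a\|_{\rm op}\le\|E_a\|_{\rm op}$. The $s_j$ within a block differ by a factor at most $2^\ell$. Thus $h=(h_a)\in G$ has $\|(g-h)P\|_F=\|(g-h)S_x\|_F\le C\rho$.
\end{proof}

The \emph{approximate symmetries} of $X$ at scale $\rho$ form the set
\[
\cS(\rho)=\{g\in G:\ \cW(gX,X)\le\rho\}.
\]
It is closed under inverses, it contains the $d$-ball of radius $\rho$ around $I$, and $\cS(\rho)\cS(\rho')\subseteq\cS(\rho+\rho')$.

We count approximate symmetries with Zhang's perturbed Brascamp-Lieb inequality \cite[Theorem~1.10]{zhang}, in the following special case. Let $\Pi_1,\dots,\Pi_m$ be linear surjections defined on $\mR^N$ such that
\begin{equation}\label{eq:bl}
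\int\prod_j(f_j\circ\Pi_j)^{1/2}\le C\prod_j\Big(\int f_j\Big)^{1/2}
\quad\text{for all }f_j\ge0 .
\end{equation}
Then there are $\varepsilon_0,C'>0$ with this property. If each $\Omega_j$ is the $\rho$-neighborhood of $n$ affine subspaces whose directions are within $\varepsilon_0$ of $\ker\Pi_j$ in the Grassmannian, then $\bigcap_j\Omega_j$ has volume at most $C'n^{m/2}\rho^N$. On the orthogonal group, the exponent $1/2$ is known for orthonormal frames \cite{barthe}; see \cite{slavov} for its connection with counting exact symmetries.

\begin{prop}\label{prop:count}
Suppose that either
\begin{enumerate}
\item[(a)] $p=2$, $G$ is the spectral block group, and $M=n^{\sum_am_a/2}$; or
\item[(b)] $p$ is arbitrary, $\ell=2$, $G=O(2)$, and $M=n$.
\end{enumerate}
Then for all $\rho>0$ and $t\ge1$, the set $\cS(t\rho)$ is covered by $Ct^{\ell^2}M$ balls of $d$-radius $\rho$.
\end{prop}

\begin{proof}
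A ball of radius $t\rho$ is covered by $Ct^{\ell^2}$ balls of radius $\rho$, so we may take $t=1$. Projection to a block does not increase $\cW$, and covering numbers multiply. It is therefore enough to treat a single block $O(m)$ with $m\ge2$, scaled so that $\frac1n\sum\|x_i\|^p=1$. We may assume $\rho\le1$. We show that the Haar measure satisfies
\begin{equation}\label{eq:haar}
|\cS(\rho)|\le Cn^{m/2}\rho^N,\qquad N=m(m-1)/2 .
\end{equation}
This suffices, since the balls of radius $\rho/2$ around a $\rho$-separated subset of $\cS(\rho)$ are disjoint and lie in $\cS(2\rho)$.

Let $E$ be the set of unit vectors $x_i/\|x_i\|$ with $x_i\ne0$. Draw $v=x_i/\|x_i\|$ with probability $\|x_i\|^p/n$. If $g\in\cS(\rho)$ has optimal matching $\pi$, then
\[
\dist(gv,E)\le2\|gx_i-x_{\pi(i)}\|/\|x_i\|,\qquad\text{so}\quad
\mathbb E\dist(gv,E)^p\le(2\rho)^p .
\]
Suppose $m=2$. By Markov's inequality and Fubini's theorem, some $v$ has $\dist(gv,E)\le4\rho$ for at least half of $\cS(\rho)$. The set of such $g$ has measure at most $Cn\rho$. This proves \eqref{eq:haar} for $m=2$, and with it case (b).

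Suppose $m\ge3$, so that we are in case (a). Draw $v_1,\dots,v_m$ independently. By the choice of blocks,
\[
\mathbb E\det(v_1,\dots,v_m)^2=m!\det\mathbb E[vv^T]\ge2c
\]
for a constant $c>0$. As $\det^2\le1$, we have $\det^2\ge c$ with probability at least $c$. By Markov and Fubini, there is a frame with $\det^2\ge c$ such that a fraction $c/2$ of $\cS(\rho)$ satisfies $\dist(gv_j,E)\le C\rho$ for all $j$. After rescaling $\rho$, it remains to prove
\begin{equation}\label{eq:frames}
|\{g:\ \dist(gv_j,E)\le\rho\text{ for all }j\}|\le Cn^{m/2}\rho^N,
\end{equation}
uniformly over such frames and over sets $E$ of at most $n$ unit vectors.

The frames form a compact set, $O(m)$ is compact, and a left translation only rotates $E$. So we may fix a frame $(\bar v_j)$, choose $\varepsilon>0$ depending on it, and assume that $\|v_j-\bar v_j\|\le\varepsilon$, that $\rho\le\varepsilon$, and that $g=(I-T)^{-1}(I+T)$ with $T$ skew-symmetric and $\|T\|_F\le\varepsilon$. In this chart Haar measure is comparable to Lebesgue measure, and $gv-v=T(gv+v)$.

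If $\|gv_j-z\|\le\rho$ with $z\in E$, then
\[
\|T(z+v_j)-(z-v_j)\|\le2\rho,\qquad \|z+v_j-2\bar v_j\|\le C\varepsilon .
\]
The map $T\mapsto Tu$ has rank $m-1$, and its nonzero singular values are all $\|u\|/\sqrt2$. Hence $T$ is within $C\rho$ of one of $n$ affine subspaces, with directions within $C\varepsilon$ of the kernel of $\Pi_j:T\mapsto T\bar v_j$.

Use the coordinates $\bar v_i^TT\bar v_j$, $i<j$. Up to an isomorphism of its image, $\Pi_j$ is the projection to the coordinates that involve $j$. Every coordinate belongs to exactly two of these projections, so \eqref{eq:bl} is Finner's inequality \cite{finner}. For small $\varepsilon$, Zhang's theorem gives \eqref{eq:frames}.
\end{proof}

\section{A cutting algorithm that uses the symmetry}\label{sec:algorithm}

Let $G$ and $M$ be as in Proposition~\ref{prop:count}, and put $\OPT=\min_{g\in G}\cW(gX,Y)$. Suppose all points have norm at most $R$. The algorithm has two parameters, a positive integer $k=O(\log n)$ and a smallest scale $\eta\in(0,R]$. We put $K=256k$, and $\tO$ hides factors polynomial in $\log(nR/\eta)$.

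The algorithm runs in phases with a scale $r$ that is halved each time. Given an alignment of cost $2Kr$, a phase either finds one of cost $Kr$ or concludes that $\OPT>r$. If $\OPT\le r$, the optimal alignment differs from the current one by an approximate symmetry, so there are only $\tO(M)$ candidates. The task is to search them without solving a transport problem for each.

\paragraph{Transport problems.} We use the following subroutine, which is assembled from known results in Section~\ref{sec:transport}. A bar denotes the mean of a vector.

\begin{prop}\label{prop:ot}
Given clouds $A,B$ in the ball of radius $R$ and $r\ge\eta$, one can compute in time $\tO(n^{1+o(1)})$ a matching of some cost $\gamma$ and vectors $\phi,\psi\in\mR^n$ with
\begin{equation}\label{eq:dual}
\phi_i-\psi_j\le\|a_i-b_j\|^p\quad\text{for all }i,j,\qquad
\bar\phi-\bar\psi\ge\gamma^p/2-r^p .
\end{equation}
\end{prop}

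\paragraph{Cuts.} We work with a list $\cU$ of clouds that are stored implicitly. Call the list \emph{linked} if, for any two members $A$ and $Z$, the points of $Z$ can be numbered $z_1,\dots,z_n$ so that the following holds. There are numbers $e_i\ge\|a_i-z_i\|^p$ with $\bar e=\tO(r^p)$. In time $\tO(1)$ one can compute $\bar e$, compute $z_i$ and $e_i$ from $i$, and draw $i$ with probability proportional to $e_i$.

\begin{prop}\label{prop:cut}
Let $\cU$ be linked and $A,B\in\cU$. Suppose Proposition~\ref{prop:ot} returns a cost $\gamma>Kr$. Then in time $\tO(n+|\cU|)$ one can compute, with high probability, a function $f:\cU\to\mR$ with $f(A)=0$, $f(B)=2k$, and
\[
|f(Z)-f(Z')|\le1\quad\text{whenever}\quad\cW(Z,Z')\le2r .
\]
\end{prop}

We call $f$ a \emph{cut}. Its construction is in Section~\ref{sec:cuts}.

\paragraph{Filters.} A cut may separate $A$ from $B$ and from almost nothing else. In that case, however, it separates $B$ from almost everything, and $B$ is the better cloud to search around. Since $\cW$ is invariant under $G$, we are free to make this exchange. The idea is related to Vishkin's deterministic samples for strings \cite{vishkin}, and the balance between the two cases resembles Indyk's method for nearest neighbors in $\ell_\infty$ \cite{indyk}.

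A \emph{filter} consists of a center $A\in\cU$, an integer $q$, and a set of cuts. Initially $q=k$ and there are no cuts. Put
\[
\Delta(Z,Z')=\max_f|f(Z)-f(Z')|,
\]
which is zero when there are no cuts. The filter \emph{accepts} $Z$ if $\Delta(Z,A)\le1$. It always accepts every member of $\cU$ within distance $2r$ of its center.

To \emph{test} an accepted cloud $B$, apply Proposition~\ref{prop:ot} to $A$ and $B$. The test \emph{passes} if $\gamma\le Kr$. Otherwise it \emph{fails}, and the filter is updated:
\begin{enumerate}
\item Let $V=\{Z\in\cU:\Delta(Z,A)\le q\}$.
\item Add the cut for $A,B$. With the new $\Delta$, let $V'=\{Z\in\cU:\Delta(Z,B)\le q-1\}$.
\item If $|V'|<|\cU|^{-1/k}|V|$, \emph{move} the center to $B$ and decrease $q$ by one.
\end{enumerate}

\begin{prop}\label{prop:filter}
Whichever accepted clouds are tested, the center moves at most $k-1$ times, and at most $k+|\cU|^{1/k}\ln|\cU|$ tests fail.
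\end{prop}

\begin{proof}
We follow the size of the $\Delta$-ball of radius $q$ around the center. It starts at $|\cU|$ and is at least one while $q\ge0$.

Since $B$ was accepted, the triangle inequality gives $V'\subseteq V$. If the center moves, the new ball is $V'$, so its size is multiplied by less than $|\cU|^{-1/k}$. This cannot happen $k$ times.

If the center stays, the new cut is at most $q$ on the new ball and at least $2k-q+1>q$ on $V'$. The new ball therefore lies in $V\setminus V'$, and its size is multiplied by at most $1-|\cU|^{-1/k}$. This happens at most $|\cU|^{1/k}\ln|\cU|$ times.
\end{proof}

\paragraph{Lists of candidates.} To obtain a linked list, we write approximate symmetries as short products of a few generators whose matchings are stored.

At scale $r$ we use a net in $G$ that contains $I$, with a rounding map $g\mapsto[g]$ such that $d(g,[g])\le r/5$. A ball of radius $tr$, $t\ge1$, contains $O(t^{\ell^2})$ net points, and they can be listed in that much time. To construct the net in block $a$, round the entries of orthogonal matrices to multiples of $c\min(1,r/\sigma_a)$, for a small constant $c$, and take polar factors.

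By Proposition~\ref{prop:count}, we can fix $J=O(\log n)$ such that for no $r$ does $\cS((J+1)Kr)$ contain $2^{J+1}$ points at mutual distances greater than $r/5$. Put $L=2J+1$. A \emph{generating set at scale $\rho$} is a set $\cG(\rho)\subset G$ with these properties:
\begin{itemize}
\item It has at most $L$ elements, contains $I$, and is closed under inverses.
\item Each $h\in\cG(\rho)$ is stored with a matching $\pi_h$ between $hX$ and $X$ of cost at most $K\rho$.
\item Every element of $\cS(\rho)$ is a product of $L$ factors, each within distance $\rho$ of $\cG(\rho)$.
\end{itemize}
The diameter of $G$ is at most $2\ell R$, so $\{I\}$ is a generating set at every scale $\rho\ge2\ell R$.

Given a set $\cG\ni I$ and a \emph{slack} $\tau$, define nested lists of net points by
\[
U_0=\{I\},\qquad
U_{j+1}=\{v:\ d(uh,v)\le\tau\text{ for some }u\in U_j,\ h\in\cG\}.
\]
They have two properties.
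\begin{enumerate}
\item[(i)] Every element of $U_j$ is a product of $j$ factors within $\tau$ of $\cG$.
\item[(ii)] If $u\in U_i$ and $g$ is a product of $j\ge1$ factors within $\tau-2r/5$ of $\cG$, then $[ug]\in U_{i+j}$.
\end{enumerate}
For (i), write $v=u\cdot u^{-1}v$. For (ii), round every partial product and use the invariance of $d$.

\paragraph{The algorithm.} Let $\Lambda$ be the least power of two with $\Lambda\ge2K+1$. In the phase with scale $r$:
\begin{itemize}
\item $U_j$ are the lists for the earlier set $\cG(\Lambda r)$ with slack $(\Lambda+1)r$.
\item $U'_j$ are the lists for the set $\cG(r)$ under construction, with slack $3r/5$.
\item $\cU=\{uX,\ uY:\ u\in U_{kL}\}$. We say that $uX$ and $uY$ have opposite types.
\end{itemize}
The center of a filter is written $cX$ or $cY$. If it has moved $j$ times, a \emph{candidate} is an accepted cloud $vX$ or $vY$ with $v\in U_{(j+1)L}$. Only candidates are tested. Hence $c\in U_{jL}$, and candidates lie in $\cU$ because $j\le k-1$.

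\begin{algorithm}[ht]
\caption{Alignment within a factor $O(k)$}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input} $X$, $Y$, $G$, $k$, $\eta$
\State $r\gets2\ell R$, \ $\pi\gets$ identity, \ $\cG(\rho)\gets\{I\}$ for $\rho>r$
\While{$r>\eta$}
\State Build the lists $U_j$ and $\cU$
\State $\cG(r)\gets\{I\}$; start a filter with center $X$ \hfill(Symmetry step)
\While{some candidate $vX$ has $[c^{-1}v]\notin U'_L$}
\State Test $vX$
\State If it passes, add $c^{-1}v$ and its inverse to $\cG(r)$, and rebuild $U'_L$
\EndWhile
\State Start a new filter with center $X$ \hfill(Alignment step)
\Repeat
\State If no candidate has the type opposite to the center, \Return $\pi$
\State Test a candidate of the type opposite to the center
\Until{the test passes, for clouds $uX$ and $u'Y$}
\State $Y\gets u^{-1}u'Y$, \ $\pi\gets$ the matching found, \ $r\gets r/2$
\EndWhile
\State \Return $\pi$
\end{algorithmic}
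\end{algorithm}

\subsection{Proof of correctness of Algorithm~\ref{alg:main}}

\begin{thm}\label{thm:align}
With probability at least $1-1/n$, Algorithm~\ref{alg:main} finds $g\in G$ and a matching between $gX$ and $Y$ of cost at most $512k\max(\OPT,\eta)$. It solves $\tO(M^{1/k})$ transport problems and runs in time $\tO\big(M^{2/k}(M+n^{1+o(1)})\big)$.
\end{thm}

\begin{proof}
The element $g$ is the inverse of the product of the maps applied to $Y$. These maps do not change $\OPT$. We show by induction that, when the phase with scale $r$ begins, $\pi$ has cost at most $2Kr$ between $X$ and the current $Y$, and all earlier sets $\cG(\rho)$ are generating sets. This holds for the first phase.

\emph{The list $\cU$ is short and linked.} Put $\tau=(\Lambda+1)r$. By (i), $U_{kL}$ lies in $\cS(kL(\tau+K\Lambda r))$. Proposition~\ref{prop:count} gives $|\cU|=\tO(M)$. The lists are built in time $\tO(M)$ by breadth first search, recording for each $v$ a pair $(u,h)$ that produced it. The same bounds hold for $U'_L$.

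If $d(uh,v)\le\tau$, match $vx_i$ with $ux_{\pi_h(i)}$. By \eqref{eq:move}, their distance is at most
\[
\tau\omega_i+\|hx_i-x_{\pi_h(i)}\| .
\]
This bound depends only on $h$ and $i$, and its $p$th power has mean $\tO(r^p)$. Similarly, $\pi$ matches $uX$ with $uY$ at distances that do not depend on $u$. In time $\tO(n)$ we tabulate these permutations, their inverses, and the partial sums of the $p$th powers of the bounds.

Any two members of $\cU$ are joined through $X$ by a chain of $t\le2kL+2$ such matchings. Number the points of $Z$ by following the chain from $A$. Let $e_i$ be $t^{p-1}$ times the sum of the $p$th powers of the bounds met on the way from $a_i$. To draw $i$ in proportion to $e_i$, choose a step in proportion to its total, choose an index from the table of that step, and follow the chain back to $A$. Hence $\cU$ is linked.

\emph{The symmetry step adds at most $J$ pairs of generators.} This is the cube argument of Babai and Szemer\'edi \cite{babai}. Let $h_1,h_2,\dots$ be the elements $c^{-1}v$ that are added. The test that passed supplies a matching of cost at most $Kr$ for each. We claim that for $j\le J+1$ the $2^j$ products $h_1^{\epsilon_1}\cdots h_j^{\epsilon_j}$, with $\epsilon_i\in\{0,1\}$, are at mutual distances greater than $r/5$.

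If the claim first fails at $j$, then $d(ah_j,a')\le r/5$ for two such products $a,a'$ of $h_1,\dots,h_{j-1}$. So $h_j$ is within $r/5$ of $a^{-1}a'$, which is a product of at most $2J$ generators that were present before $h_j$. By (ii), $[h_j]$ was in $U'_L$ at that time, contrary to the choice of $h_j$. This proves the claim. The products lie in $\cS(jKr)$, so the choice of $J$ excludes $j=J+1$.

\emph{The symmetry step produces a generating set.} The step ends, by the previous paragraph and Proposition~\ref{prop:filter}. Let $cX$ be its final center and let $g\in\cS(r)$. Put $v=[cg]$. Since $g\in\cS(\Lambda r)$, property (ii) shows that $v\in U_{(j+1)L}$, where $j$ is the number of moves. Also $\cW(vX,cX)\le r/5+r$, so $vX$ is accepted and is a candidate.

As the loop has ended, $g'=[c^{-1}v]$ lies in $U'_L$. By (i), $g'$ is a product of $L$ factors within $3r/5$ of $\cG(r)$. Since $d(g,g')\le2r/5$, changing the last factor expresses $g$ as a product of $L$ factors within $r$ of $\cG(r)$.

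\emph{The alignment step stops the algorithm only if $\OPT>r$.} Suppose $\cW(g_*X,Y)\le r$. As $\cW(X,Y)\le2Kr$, both $g_*$ and $g_*^{-1}$ lie in $\cS(\Lambda r)$. If the center is $cY$, put $v=[cg_*]$; then $\cW(vX,cY)\le r/5+r$. If the center is $cX$, put $v=[cg_*^{-1}]$; then
\[
\cW(vY,cX)\le\cW(Y,g_*X)+d(vg_*,c)\le r+r/5 .
\]
In both cases (ii) gives $v\in U_{(j+1)L}$, so a candidate of the opposite type exists.

By Proposition~\ref{prop:filter} the alignment step ends. If a test passes, the new matching has cost at most $Kr$, which completes the induction. The algorithm thus returns a matching of cost at most $2Kr$, where $r<\OPT$ or $r\le\eta$.

\emph{Running time.} There are $\tO(1)$ phases. In each, at most $J+1$ tests pass and $\tO(M^{1/k})$ fail. A test takes time $\tO(n^{1+o(1)}+M)$ for the transport problem, the cut and the lists. Computing $\Delta(\cdot,A)$ and $\Delta(\cdot,B)$ takes time $\tO(M^{1+1/k})$. Each randomized call uses fresh randomness, so the probability bound follows by a union bound.
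\end{proof}

\subsection{Construction of the cuts}\label{sec:cuts}

For $p>1$ a dual potential need not be Lipschitz, so it does not directly give a function that is stable under small transports. We use a sequence of extensions of the potential, in the manner of the Hopf-Lax formula.

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
Number the points of $B$ so that the matching found is the identity. For $j=4k,\dots,8k$, put $\kappa_j=(16k/j)^p\in[2^p,4^p]$ and
\[
\Phi_j(z)=\max_i\big(\phi_i-\kappa_j\|a_i-z\|^p\big),\qquad
F_j(Z)=\bar\phi-\frac1n\sum_i\Phi_j(z_i).
\]
Let $\theta=(32kr)^p/(4k)$. Then $\theta\ge r^p$, and $\gamma>Kr$ gives $\gamma^p>32k\theta$.

\emph{Exact inequalities.} We have $\Phi_j(a_i)\ge\phi_i$, and \eqref{eq:dual} gives $\Phi_j(b_i)\le\psi_i$. Hence
\begin{equation}\label{eq:ends}
F_j(A)\le0,\qquad F_j(B)\ge\bar\phi-\bar\psi>(8k+1)\theta .
\end{equation}
For $s,t\ge0$, convexity gives $\big(\frac{s+t}{j+1}\big)^p\le\frac j{j+1}\big(\frac sj\big)^p+\frac{t^p}{j+1}$, and so
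\begin{equation}\label{eq:convex}
\kappa_{j+1}(s+t)^p\le\kappa_js^p+\theta\,(t/2r)^p .
\end{equation}
Therefore $\Phi_{j+1}(z')\ge\Phi_j(z)-\theta(\|z-z'\|/2r)^p$. Averaging over an optimal matching,
\begin{equation}\label{eq:step}
F_{j+1}(Z')\le F_j(Z)+\theta\quad\text{whenever}\quad\cW(Z,Z')\le2r .
\end{equation}

\emph{Evaluation at one point.} Take cubical grids with cell diameters $\zeta=2r,4r,8r,\dots$, up to the first that exceeds $2R$. In every nonempty cell, store a point $a_i$ with the largest $\phi_i$. This takes time $\tO(n)$. Given $z$ and $j<8k$, inspect in each grid the cells within distance $2j\zeta$ of $z$. Let $\widetilde\Phi_j(z)$ be the largest value of $\phi_i-\kappa_{j+1}\|a_i-z\|^p$ among the points stored there. This takes time $\tO(1)$, and
\begin{equation}\label{eq:point}
\Phi_j(z)-\theta\le\widetilde\Phi_j(z)\le\Phi_{j+1}(z).
\end{equation}

The upper bound is clear. For the lower bound, let $a_i$ attain $\Phi_j(z)$ and put $s=\|a_i-z\|$. Take the largest $\zeta\le\max(2r,s/j)$. Then $s\le2j\zeta$, so the cell of $a_i$ in this grid is inspected. Its stored point has potential at least $\phi_i$ and is within $s+\zeta$ of $z$. If $\zeta\le s/j$, then $\kappa_{j+1}(s+\zeta)^p\le\kappa_js^p$. Otherwise $\zeta=2r$, and \eqref{eq:convex} applies.

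\emph{Evaluation on a cloud.} Let $Z\in\cU$, with the numbering and the bounds $e_i$ that link it to $A$. We estimate the mean of $\xi_i=\phi_i-\widetilde\Phi_j(z_i)$ by sampling. By \eqref{eq:point}, $\xi_i\le4^pe_i+\theta$. In the other direction, \eqref{eq:dual} and $\kappa_{j+1}\ge2^p$ give
\[
\Phi_{j+1}(z)\le\psi_i+\max_l\big(\|a_l-b_i\|^p-2^p\|a_l-z\|^p\big)
\le\psi_i+2^p\|z-b_i\|^p .
\]
Taking $z=z_i$, we obtain
\[
|\xi_i|\le\nu_i:=|\phi_i-\psi_i|+4^p\big(\|a_i-b_i\|^p+e_i\big)+\theta .
\]

The numbers $\phi_i-\psi_i$ have positive mean and are at most $\|a_i-b_i\|^p$. Their absolute values therefore have mean at most $2\gamma^p$. By \eqref{eq:dual}, $\gamma^p\le2\cW(A,B)^p+2r^p$, and this is $\tO(r^p)$ because $\cU$ is linked. Hence $\bar\nu=\tO(\theta)$.

After preprocessing in time $O(n)$, which is shared by all $Z$, we can draw $i$ in proportion to $\nu_i$ in time $\tO(1)$. The variable $\bar\nu\xi_i/\nu_i$ has expectation $\bar\xi$ and absolute value at most $\bar\nu$. By Hoeffding's inequality, $\tO(1)$ samples estimate $\bar\xi$ within $\theta$, except with probability $(nR/\eta)^{-C}$ for any chosen $C$. We do this once for each $Z\in\cU$ and each $j<8k$. By \eqref{eq:point}, the estimates satisfy
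\begin{equation}\label{eq:estimate}
F_{j+1}(Z)-\theta\le\widetilde F_j(Z)\le F_j(Z)+2\theta .
\end{equation}

\emph{The cut.} Let $j(Z)$ be the least $j\in\{4k,\dots,8k-1\}$ with
\[
\widetilde F_j(Z)\le2\theta(j-4k+1),
\]
and let $j(Z)=8k$ if there is none. By \eqref{eq:ends} and \eqref{eq:estimate}, $j(A)=4k$ and $j(B)=8k$. If $\cW(Z,Z')\le2r$ and $j=j(Z)\le8k-3$, then \eqref{eq:step} and \eqref{eq:estimate} give
\[
\widetilde F_{j+2}(Z')\le F_{j+2}(Z')+2\theta\le F_{j+1}(Z)+3\theta\le\widetilde F_j(Z)+4\theta .
\]
So $j(Z')\le j(Z)+2$, and this holds trivially when $j(Z)\ge8k-2$. The function $f(Z)=(j(Z)-4k)/2$ is the required cut.
\end{proof}

\subsection{Implementation of the transport problems}\label{sec:transport}

\begin{proof}[Proof of Proposition~\ref{prop:ot}]
A well-separated pair decomposition \cite{callahan} gives, in time $O(n\log n)$, a tree whose leaves are the distinct points of $A\cup B$, together with $O(n)$ pairs of nodes. Any two distinct points lie below exactly one of these pairs. The $p$th powers of the distances across a pair differ by a factor at most $\sqrt2$.

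Take two copies of the tree, with arcs of cost zero directed upwards in the first and downwards in the second. Join the two copies of each leaf by an arc of cost zero. For each pair of nodes, in both orders, add an arc from the first copy to the second. Its cost is $2^{-1/2}$ times the $p$th power of one distance across the pair, rounded down to a multiple of $r^p$. The path from $a_i$ to $b_j$ then has cost between $\|a_i-b_j\|^p/2-r^p$ and $\|a_i-b_j\|^p$.

Place unit supplies at the $a_i$ and unit demands at the $b_j$. Give all arcs capacity $n+1$, so that none can be saturated. For integer data of bit length $\tO(1)$, an integral minimum cost flow is computed in time $\tO(n^{1+o(1)})$ by \cite{chen}. Optimal node potentials are shortest path distances in the residual network, and \cite{bernstein} computes them in time $\tO(n)$. Both algorithms are randomized, and repetition makes the failure probability as small as we need.

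The potentials at the leaves give $\phi$ and $\psi$ that satisfy the first condition in \eqref{eq:dual}, and $n(\bar\phi-\bar\psi)$ is the cost of the flow. Passing lists of unassigned points up the two trees decomposes the flow into a matching in time $\tO(n)$. The lower bound on the path costs gives the second condition.
\end{proof}

\section{Computational efficiency}\label{sec:results}

In this section the coordinates are integers of absolute value at most $2^\beta$, and $\tO$ hides factors polynomial in $\beta+\log n$.

\subsection{The Gromov-Wasserstein problem}

\begin{thm}\label{thm:gw}
Fix $\ell_x\le\ell_y$. There are a constant $C$ and a randomized algorithm that, given $X$, $Y$ and $\delta\in[1/\log n,1]$, returns with probability at least $1-1/n$ a permutation $\pi$ with
\[
\GW(\pi)\le\frac C\delta\,\GW(X,Y).
\]
It solves $\tO(n^\delta)$ transport problems and runs in time
\[
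\tO\big(n^{\max(1,\,\ell_x/2)+\delta+o(1)}\big).
\]
\end{thm}

\begin{proof}
Compute $\hat X$, $\hat Y$ and the spectral block group in linear time. The first $\ell$ rows of $\hat X$ have rank at most $\ell_x$, so $M\le n^{\ell_x/2}$. All points have norm $O(4^\beta)$. Apply Theorem~\ref{thm:align} with $p=2$, $k=\lceil\ell/\delta\rceil$ and $\eta=1/(4Kn)$. Since $M^{2/k}\le n^\delta$, the time and the number of transport problems are as claimed.

By Proposition~\ref{prop:lift}, $\GW(\pi)\le2\sqrt2K\max(\OPT,\eta)$. By Propositions~\ref{prop:lift} and~\ref{prop:blocks}, $\OPT\le C\,\GW(X,Y)$. This proves the theorem when $\OPT\ge\eta$. Otherwise $\GW(\pi)<1/n$. As $n^2\GW(\pi)^2$ is an integer, $\GW(\pi)=0$.
\end{proof}

The value $\GW(\pi)$ is computed in linear time from \eqref{eq:lowrank}. The algorithm therefore also gives an upper bound and, with high probability, a lower bound on $\GW(X,Y)$ whose ratio is $O(1/\delta)$.

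\subsection{Wasserstein distances under isometries}

\begin{thm}\label{thm:wp}
Let $X,Y\subset\mR^\ell$, where either $\ell=2$ and $1\le p<\infty$, or $\ell\ge2$ and $p=2$. For $\delta\in[1/\log n,1]$, a randomized algorithm finds, with probability at least $1-1/n$, an isometry and a matching whose cost is within a factor $O(1/\delta)$ of the minimum over all isometries and matchings. It runs in time $\tO(n^{\ell/2+\delta+o(1)})$.
\end{thm}

\begin{proof}
An isometry of cost $\rho$ brings the centroids within distance $\rho$. Centering both clouds and restricting to $O(\ell)$ therefore loses a factor at most two. We may assume that $X$ is not a single repeated point. Use $G=O(2)$ if $\ell=2$. Otherwise use the spectral block group, which loses a constant factor by Proposition~\ref{prop:blocks}. Apply Theorem~\ref{thm:align} with $k=\lceil\ell/\delta\rceil$ and $\eta=c/(Kn2^\beta)$, for a small constant $c$.

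If the cost returned exceeds $2K\eta$, it is at most $2K\,\OPT$. Otherwise every matched pair is within distance $2Kn\eta$. Corresponding squared distances in $X$ and $Y$ then differ by less than one, and being integers they are equal. The matching is thus realized by an isometry, which a least squares fit recovers in linear time.
\end{proof}

\section{Discussion}

Near symmetries multiply the alignments that a global method has to rule out, and Proposition~\ref{prop:polygon} shows that cutting planes in the projected space can be forced to treat them one at a time. The same symmetries also allow one dual solution to be reused for all of them. For planar data, this brings the cost of a constant-factor global guarantee within a factor of about $n^\delta$ of reading the input.

The result is theoretical. We have not optimized the constants or implemented the algorithm, and the stated times rely on almost-linear time minimum cost flow. The bound on the number of transport problems holds with any solver that returns dual variables satisfying \eqref{eq:dual}. Two questions remain open here. When both clouds have dimension at least three, the time is dominated by listing the approximate symmetries, and we do not know whether a constant factor is possible in time $n^{1+\delta}$. We also do not know whether the factor $1+\varepsilon$ can be reached in that time in the plane.

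\end{document}
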